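# A maximal computational gap in Bayesian linear inverse problems with Gaussian mixture priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion priors are used in linear inverse problems because they are expected to improve on classical regularization. We ask whether this improvement is affordable in the most favorable setting: the prior is a product of identical Gaussian mixtures of fixed dimension, its scores are known in closed form, the data follow the model, and the operator may be almost orthogonal. Assuming exponentially secure local pseudorandom generators, the answer is negative whenever the singular values do not concentrate at one point. For every such problem we construct a prior of this form, in a suitable orthonormal basis, whose Bayes risk per coordinate is arbitrarily small, although no algorithm of subexponential size does appreciably better than Tikhonov regularization. When the singular values concentrate, there is no gap. The proof shows that slightly anisotropic Gaussian noise lets independent sources carry out a private computation.

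## 1 Introduction

A linear inverse problem asks for a signal $x\in\mathbb R^d$ given $y=Ax+\sigma\varepsilon$, where $A$ is known and $\varepsilon$ is standard Gaussian noise. Inpainting, deblurring, super-resolution and tomography all take this form. The simplest way to compensate for the lost information is Tikhonov regularization, which minimizes $\|y-Ax\|^2+\sigma^2\|x\|^2$. It uses nothing about the signal except its scale.

The **Bayesian approach** treats the signal as a random vector $X$ and works with its posterior law. Diffusion models supply rich priors for this purpose. Cardoso, Janati El Idrissi, Le Corff and Moulines (2023) proposed a sequential Monte Carlo sampler for such priors, MCGdiff, proved its consistency, and tested it on Gaussian mixtures.

Consistency leaves the cost open. Each existing lower bound for diffusion priors has a cause that one may hope to avoid. Either a cryptographic function is hidden in the prior and the scores are accurate only on average, or the observation is not drawn from the model. We show that the difficulty remains without these causes, and without ill-posedness. It can erase the entire benefit of the prior.

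### Contributions

- We determine the worst gap between efficient estimation and Bayes estimation over priors made of i.i.d. Gaussian mixture blocks of fixed size. If the limiting spectrum is a point mass, the gap is zero (Proposition 2.5). For **every other** limiting spectrum it equals the full risk of Tikhonov regularization, which is the largest value possible (Theorem 2.3). The lower bound holds against all circuits of size $2^{cd}$, assuming exponentially secure local pseudorandom generators.
- We deduce that any posterior sampler of this size makes an error of constant order per coordinate (Corollary 2.4). This covers particle methods and networks trained for the given operator.
- Assuming only one-way functions of logarithmic depth, we prove superpolynomial hardness of sampling with exact scores. It is enough that polynomially many singular values lie on each side of a constant-factor gap (Theorem 2.6).
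- These results rest on an unconditional one. If the sum of two independent vectors is observed slightly more precisely than their difference, the observation can be made to reveal a chosen Boolean function of independent hidden bits, and almost nothing else (Proposition 2.2).

**Background and notations.** Let $Y=AX+\sigma\varepsilon$, where $A$ and $\sigma\ge0$ may depend on $d$. Let $v_1,\dots,v_d$ be an orthonormal basis of right singular vectors, with singular values $s_1\ge\dots\ge s_d\ge 0$. Put $a_i=s_i^2/(s_i^2+\sigma^2)$, with $a_i=0$ when $s_i=0$. Up to linear maps and independent noise, observing $Y$ amounts to observing
$$
\mathbf Y_i=\sqrt{a_i}\,\langle v_i,X\rangle+\sqrt{1-a_i}\,Z_i,\qquad Z\sim\mathcal N(0,I_d).\tag{1}
$$
This is the viewpoint of Cardoso et al. (2023): direction $i$ is the forward diffusion, read at its own time. When all these times agree, the posterior mean is one evaluation of the denoiser. Our subject is what happens when they differ.

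The Tikhonov estimator is $\sum_i\sqrt{a_i}\,\mathbf Y_iv_i$. Call a law *normalized* if it is centered with covariance $\preceq I$. For every normalized prior, the mean squared error of this estimator is at most
$$
\sum_i\big[(1-a_i)^2+a_i(1-a_i)\big]=\sum_i(1-a_i).\tag{2}
$$

A *Gaussian mixture* has finitely many components, all nondegenerate. Take a law $\nu$ on $\mathbb R^D$ and an orthonormal basis of $\mathbb R^d$. Under the associated *block prior*, the coordinates of $X$ in that basis form $\lfloor d/D\rfloor$ independent blocks of law $\nu$. The fewer than $D$ remaining coordinates are independent centered Gaussians with a fixed variance in $(0,1]$. If $\nu$ is a Gaussian mixture, the score at every noise level is an explicit formula applied block by block.

An *estimator of size $T$* is a randomized Boolean circuit with at most $T$ gates that reads a fixed polynomial number of digits of $\mathbf Y$ and returns a vector $\widehat X$. It may depend in any way on $A$, $\sigma$ and the prior. Our reductions perform Gaussian sampling and arithmetic with polynomially many digits. This changes probabilities by at most $2^{-d^2}$, an error that we omit.

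For a vector $\gamma\ge0$ of *precisions*, $W_\gamma(x)=(\sqrt{\gamma_i}\,x_i+Z_i)_i$ is an observation with fresh standard Gaussian noise. It can be *degraded* to any smaller precisions by scaling and adding noise. Logarithms are in base 2, $\oplus$ is addition modulo 2, and $\mathrm{TV}$ is total variation distance.

**Related works.** Other consistent particle samplers are due to Trippe et al. (2023) and Wu et al. (2023). Strasman et al. (2026) bound the particle and approximation errors of such samplers. Efficient algorithms are known under conditions on the prior, such as log-concavity (Xun et al., 2025) or a Bernoulli–Gaussian form (Lee et al., 2026). Bruna and Han (2024) obtain one when the condition number is small relative to a susceptibility of the prior. Theorem 2.3 shows that no bound above one on the condition number works for all priors.

The closest lower bound is that of Gupta et al. (2024). They derive hardness of sampling for typical observations from one-way functions. Their operator deletes coordinates, their noise tends to zero, their prior encodes the graph of the one-way function, and their scores are accurate in $L^2$. For exact scores, Bruna and Han (2024) and Moitra et al. (2026) embed hard Ising and partition problems into quadratic tilts of the hypercube. Those tilts are chosen by the reduction, and are not posteriors of typical data.

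For i.i.d. priors and random operators, statistical physics predicts phases where estimation is possible but hard (Krzakala et al., 2012). Such predictions have been proved for restricted algorithms (Celentano et al., 2020). Reductions are known for sparse regression (Zhang et al., 2014; Gupte et al., 2024). We know of none that gives a gap of constant order per coordinate for a fixed product prior and an almost orthogonal operator.

Several of our ingredients are classical: soft covering (Wyner, 1975; Han and Verdú, 1993), the advantage of joint over separate decoding (Verdú and Shamai, 1999), and the jump of the estimation error of a random code at capacity (Merhav et al., 2010). We also use a standard private protocol in the model of Feige et al. (1994).

Private computation without shared randomness is the subject of additive randomized encodings (Halevi et al., 2023). Bitansky et al. (2025) obtained statistical security in that model, and our removal of leakage by secret sharing is in the spirit of their work. There the observer sees only an exact sum in a finite group. Here each summand may be seen almost as well as the sum.

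## 2 The construction

We begin with two precision levels and treat general operators in Section 2.1. Proofs are given in the appendix.

**Conjunction.** Fix $g>h\ge0$. For vectors $U,U'$ of equal length, let
$$
O(U,U')=\Big(W_{\mathbf g}\big(\tfrac{U+U'}{\sqrt2}\big),\;W_{\mathbf h}\big(\tfrac{U-U'}{\sqrt2}\big)\Big).
$$
This is what one observes when $U$ is laid along vectors $(v+v')/\sqrt2$ and $U'$ along vectors $(v-v')/\sqrt2$, where the singular vectors $v$ and $v'$ have precisions $\mathbf g$ and $\mathbf h$. We call $\mathbf g,\mathbf h\ge 0$ *$\zeta$-admissible* if their entries are within $\zeta$ of $g$ and $h$ respectively.

For independent standard Gaussian scalars and precisions $g,h$, the mutual informations are
$$
I_1(g,h)=I(U;O)=-\tfrac12\log\Big(\tfrac{1}{2(1+g)}+\tfrac1{2(1+h)}\Big),
$$
$$
I_2(g,h)=I(U,U';O)=\tfrac12\log\big((1+g)(1+h)\big).
$$
Since $g\ne h$, the inequality of arithmetic and geometric means gives
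$$
2I_1(g,h)<I_2(g,h).\tag{3}
$$
Consider a codebook whose rate lies between $I_1$ and $I_2/2$. It looks Gaussian if only one of the two sources uses it, but it is detected if both do.

**Proposition 2.1.** *There are $\zeta\in(0,(g-h)/4)$ and $R,c>0$ with the following property. Let $L$ be large and $\rho_0=\mathcal N(0,I_L)$. There is a law $\rho_1$, uniform on a symmetric set of $2\lceil2^{RL}\rceil$ points and with covariance $\preceq(1+2^{-cL})I$, such that for all $\zeta$-admissible precisions the laws $Q_{u,u'}$ of $O(U,U')$ under $(U,U')\sim\rho_u\otimes\rho_{u'}$ satisfy:*

1. *$Q_{1,0}$ and $Q_{0,1}$ are within $2^{-cL}$ of $Q_{0,0}$ in total variation;*
2. *some function of $O$ equals $uu'$ with probability at least $1-2^{-cL}$, for all $u,u'\in\{0,1\}$.*

**Arbitrary gates.** From conjunctions we can build any Boolean function. Each input bit is encoded separately, in a vector called a *port*. An independent vector, the *helper*, faces the ports.

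**Proposition 2.2.** *Fix $k\ge1$ and let $\zeta$ be as above. There is $c>0$ such that the following holds for large $L$, with $p=2^{k+1}L^2$ and $\delta=2^{-cL}$. There are laws $P_0,P_1$ on $\mathbb R^p$ and, for each $\phi:\{0,1\}^j\to\{0,1\}$ with $1\le j\le k$, a law $H_\phi$ on $\mathbb R^{jp}$. All are finite mixtures of products of $\rho_0$ and $\rho_1$. For $\beta\in\{0,1\}^j$, let $Q^\phi_\beta$ be the law of $O(U,U')$ when $U\sim P_{\beta_1}\otimes\dots\otimes P_{\beta_j}$ and $U'\sim H_\phi$ are independent. For all $\zeta$-admissible precisions:*

1. *$\mathrm{TV}(Q^\phi_\beta,Q^\phi_{\beta'})\le\delta$ whenever $\phi(\beta)=\phi(\beta')$;*
2. *some function of $O$ equals $\phi(\beta)$ with probability at least $1-\delta$, for all $\beta$.*

The ports of different input bits are independent, and none depends on $\phi$. The computation is done by the measurement, so the prior can remain a product.

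### 2.1 Extension to general linear inverse problems

We make one assumption on the operator and one computational assumption.

**(A1)** The empirical law of $a_1,\dots,a_d$ converges weakly to a law $\mu$ on $[0,1]$ that is not a point mass.

**(A2)** There are $k_0\ge1$ and $\alpha_0>0$ and, for every large $n$, a map $G_n:\{0,1\}^n\to\{0,1\}^{2n}$ with two properties. Each output bit depends on at most $k_0$ input bits. No circuit of size $2^{\alpha_0n}$ distinguishes the image of a uniform input from a uniform string with advantage above $2^{-\alpha_0n}$.

Assumption (A2) is the existence of an exponentially secure local pseudorandom generator with linear stretch. The usual candidates are based on the function of Goldreich (2000). Applebaum (2017) constructs such generators from exponentially hard, almost regular, local one-way functions.

Put $\mathsf r=\int(1-a)\,\mu(\mathrm da)$. By (2), Tikhonov regularization has risk at most $(\mathsf r+o(1))d$ for every normalized prior.

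**Theorem 2.3.** *Assume (A1) and (A2), and let $\eta\in(0,\mathsf r)$. There are $c>0$, an integer $D$ and a normalized Gaussian mixture $\nu$ on $\mathbb R^D$, none depending on $d$, and for each large $d$ an orthonormal basis, such that the block prior satisfies*
$$
\limsup_{d\to\infty}\ \frac1d\,\mathbb E\big\|X-\mathbb E[X\mid Y]\big\|^2\le\eta\tag{4}
$$
*and*
$$
\lim_{d\to\infty}\ \sup_{\widehat X\text{ of size }2^{cd}}\ \mathbb P\big(\|\widehat X-X\|^2\le(\mathsf r-\eta)d\big)=0.\tag{5}
$$
*Every basis vector has the form $v_i$ or $(v_i\pm v_j)/\sqrt2$.*

In the basis of the prior, $A^\top A$ is therefore block diagonal with blocks of size at most two. The exponential order in (5) is optimal, because the posterior is a mixture of $2^{O(d)}$ explicit Gaussian laws.

The prior is built as follows. Most coordinates of a block hold a word of a random code, at a rate slightly above the capacity of the measurement. Seen alone, this word is as hard to estimate as a Gaussian vector. It becomes decodable once a short part of its index, the *key*, is known.

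The remaining coordinates hold gates. They reveal $G(S)\oplus K$, where $K$ lists all the keys, $G$ is a local generator, and the bits of the seed $S$ are independent sources. An exhaustive search over seeds recovers almost all keys. To a small circuit, $G(S)\oplus K$ is useless. The wiring of $G$ enters only through the choice of basis.

**Corollary 2.4.** *In the setting of Theorem 2.3, consider any sequence of estimators of size $2^{cd}$. Let $\widehat\pi^Y$ be the law of the output given the data, $\pi^Y$ the posterior, and $\mathcal W_2$ the quadratic Wasserstein distance. Then*
$$
\liminf_{d\to\infty}\Big(\tfrac1d\,\mathbb E\,\mathcal W_2^2(\widehat\pi^Y,\pi^Y)\Big)^{1/2}\ge\sqrt{\mathsf r-\eta}-\sqrt{2\eta}.
$$

*Proof.* Given the data, couple $\widehat X$ optimally with a posterior draw $X'$, independently of $X$. Then $\mathbb E\|X'-X\|^2$ is twice the Bayes risk. Apply (4), (5) and the triangle inequality in $L^2$. ∎

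The corollary applies to MCGdiff with subexponentially many particles and steps, for any efficiently computable potentials and proposals. It also applies to a network of subexponential size trained for this operator, with unlimited data and training time.

Uncertainty quantification suffers in the same way. By (5), a ball of squared radius $(\mathsf r-\eta)d$ around an efficiently computed center has coverage tending to zero. Yet the posterior has total variance at most $(\eta+o(1))d$ on average.

The restriction on $\mu$ in (A1) is necessary.

**Proposition 2.5.** *Suppose that the empirical law of the $a_i$ converges to a point mass. For every normalized Gaussian mixture $\nu$, every sequence of bases and every $\eta>0$, an estimator of polynomial size has risk within $\eta d$ of the Bayes risk for large $d$.*

Finally, if the blocks may grow with $d$, hardness of sampling follows from a much weaker assumption and needs far fewer anisotropic directions.

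**(A3)** Some function computable in $\mathrm{NC}^1$ is one-way against circuits of polynomial size.

**Theorem 2.6.** *Assume (A3). Fix $c_0\in(0,1)$ and $C_0,\tau>0$, and put $q=\lceil d^{c_0}\rceil$. Suppose that $\sigma>0$ and*
$$
d^{-C_0}\le s_q/\sigma\le s_1/\sigma\le d^{C_0},\qquad s_q\ge(1+\tau)\,s_{d+1-q}.
$$
*There are priors whose exact scores, at every point and positive noise level, are computed with polynomially many elementary real operations, and for which the following holds. For every sequence of estimators of polynomial size, and every coupling of $\widehat X$ with a posterior draw $X'$ given the data,*
$$
\mathbb P\big(\|\widehat X-X'\|\le\sigma/s_1\big)\to0.
$$

## 3 Examples

In each case below, Theorem 2.3 gives a prior with Bayes risk near zero, for which the best efficient risk per coordinate is near $\mathsf r$.

**Denoising.** Let half of the pixels have noise variance $1$ and the others $1.01$. The condition number is below $1.005$, and $\mathsf r\approx0.501$. With equal variances, one call to the exact denoiser would be optimal.

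**Super-resolution.** Averaging over disjoint $f\times f$ cells, with $f\ge2$, gives $\mathsf r=1-f^{-2}/(1+f^2\sigma^2)$.

**Deblurring.** Consider periodic convolution with a fixed finite kernel whose transfer function $F$ has nonconstant modulus. For $\sigma>0$, $\mathsf r$ is the average of $\sigma^2/(\sigma^2+|F|^2)$ over frequencies.

**Inpainting.** If a fraction $f\in(0,1)$ of the pixels is observed, then $\mathsf r=1-f/(1+\sigma^2)$. The noiseless case is included.

## 4 Conclusion

Representation (1) attaches a diffusion time to each singular direction. Under (A2), the worst case over block priors depends on whether these times concentrate. If they do, the Bayes risk is attained efficiently. If they do not, complete knowledge of the prior may be worth no more than knowledge of its scale. General guarantees for diffusion posterior samplers therefore need hypotheses beyond score accuracy, independence of blocks and good conditioning.

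These are conditional worst-case results, and they make no claim about natural images. The block dimension is a very large constant, $\nu$ is tuned to the spectrum and the noise level, and the basis depends on the operator. The case of a uniformly random basis remains open.

## A Proofs

### A.1 Proof of Proposition 2.1

**Preliminary definitions.** For a channel with density $\mathsf p(y\mid x)$, let $\mathsf q$ be the output density under a standard Gaussian input. Put $\imath(x;y)=\log(\mathsf p(y\mid x)/\mathsf q(y))$. The variable $2^{\imath}$ has mean one when $x$ is fixed and $y\sim\mathsf q$. It also has mean one when $y$ is fixed and $x$ is standard Gaussian. In both cases,
$$
\mathbb P(\imath\ge t)\le2^{-t}.\tag{6}
$$
For independent standard Gaussian vectors $x_1,\dots,x_M$, the soft covering bound states that
$$
\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_i\mathsf p(\cdot\mid x_i),\mathsf q\Big)\le\mathbb P(\imath>t)+\frac12\sqrt{2^t/M},\tag{7}
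$$
where the probability refers to a Gaussian input and its output. To verify it, split each term of $M^{-1}\sum_i2^{\imath(x_i;y)}$ according to whether $\imath>t$. Bound the first part by its mean. The second part has variance at most $2^t/M$.

**Proof.** Put $g^\pm=g\pm\zeta$, $h^+=h+\zeta$ and $h^-=\max(h-\zeta,0)$. By (3), for small $\zeta$ we can choose
$$
I_1(g^+,h^+)<t_1<R,\qquad 2R<t_2<I_2(g^-,h^-).
$$
By degradation, it suffices to prove item 1 at precisions $(g^+,h^+)$ and item 2 at $(g^-,h^-)$.

Draw $M=\lceil2^{RL}\rceil$ independent standard Gaussian vectors $x_i\in\mathbb R^L$, and let $\rho_1$ be uniform on the points $\pm x_i$. Its covariance $\Sigma$ satisfies $\mathbb E\|\Sigma-I\|_F^2=L(L+1)/M$. Under Gaussian inputs, each information density below is a sum of $L$ i.i.d. quadratic polynomials in Gaussian variables. Chernoff's bound therefore applies to it.

For item 1, apply (7) with $t=t_1L$ to the channel $U\mapsto O(U,U')$, where $U'\sim\rho_0$ is part of the noise. The right side is exponentially small. This holds for both codebooks $(x_i)$ and $(-x_i)$, so $\mathbb E\,\mathrm{TV}(Q_{1,0},Q_{0,0})$ is exponentially small. Exchanging $U$ and $U'$ changes the law of $O$ only by a sign on its second half. Hence $Q_{0,1}$ is at the same distance from $Q_{0,0}$.

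For item 2, use the channel $(U,U')\mapsto O$. Answer 1 when some pair of codewords has $\imath\ge t_2L$.

- Under $Q_{0,0}$, the error is at most $4M^22^{-t_2L}$ by (6).
- Under $Q_{1,0}$ and $Q_{0,1}$, it is larger by at most the distance in item 1.
- Under $Q_{1,1}$, the two indices differ with probability $1-1/M$. Averaged over the codebook, the inputs are then independent Gaussians. The true pair thus passes the threshold except with exponentially small probability.

All these quantities have exponentially small expectations. Markov's inequality gives one codebook for which all are exponentially small. ∎

### A.2 Proof of Proposition 2.2

We first work with bits. A *wire* joins an input party to the helper. Each of them puts a bit on the wire, and an observer sees only the product.

**Selecting one of two bits.** Suppose the party holds $\beta$ and the helper holds $e_0,e_1$. The party draws shares $\beta^1,\dots,\beta^L$ uniformly subject to $\bigoplus_l\beta^l=\beta$. The helper independently draws $e^1,\dots,e^L$ uniformly subject to $\bigoplus_le^l=e_0$.

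There is one wire for each $l\le L$ and $x\in\{0,1\}$. The party puts $\mathbf 1\{\beta^l=x\}$ on it, and the helper puts $e^l\oplus x(e_0\oplus e_1)$. Set
$$
o^l=e^l\oplus\beta^l(e_0\oplus e_1).
$$
If $o^l=0$, both wires of index $l$ show 0. If $o^l=1$, exactly the wire $x=\beta^l$ shows 1. So the observer sees the vector $o$ and the shares $\beta^l$ for which $o^l=1$.

Given the party's shares, $o$ is uniform among vectors of parity $e_\beta$. Thus $o$ determines $e_\beta$ and is independent of those shares. The probability that all $o^l$ equal 1 is at most $2^{1-L}$. Otherwise the revealed shares form a proper subset, so they are independent uniform bits. The law of the observer's view is therefore within $2^{1-L}$ of a law depending only on $e_\beta$.

**Evaluating $\phi$.** The helper draws a uniform mask $\pi\in\{0,1\}^j$. Independently for each row $w\in\{0,1\}^j$, it draws bits $T_{w,1},\dots,T_{w,j}$ uniformly subject to $\bigoplus_iT_{w,i}=\phi(w\oplus\pi)$. The message for input $i$ with value $\beta_i$ is
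$$
\big(\beta_i\oplus\pi_i,\ (T_{w,i})_{w:\,w_i=\beta_i\oplus\pi_i}\big),
$$
padded with zeros to $2^k$ bits.

Together, the messages reveal the uniform string $w^*=\beta\oplus\pi$. They reveal all of row $w^*$, whose parity is $\phi(\beta)$, and a proper subset of every other row. So they determine $\phi(\beta)$, and their joint law depends only on $\phi(\beta)$.

The helper knows both possible messages for each input. Deliver every message bit by an independent selection, which takes $2^{k+1}L$ wires per input. The products on the wires determine $\phi(\beta)$. Their law is within $k2^{k+1-L}$ of one depending only on $\phi(\beta)$.

**From bits to vectors.** To define $P_{\beta_i}$, draw the wire bits of party $i$ and replace each bit $u$ by an independent vector of law $\rho_u$. Define $H_\phi$ in the same way from the helper's wire bits.

Given all wire bits, the law of $O$ is a product of at most $k2^{k+1}L$ factors $Q_{u,u'}$. Replace every factor $Q_{1,0}$ or $Q_{0,1}$ by $Q_{0,0}$. By Proposition 2.1 this has an exponentially small cost in total variation, and the resulting law depends only on the products. Item 1 follows. For item 2, decode each product and take a union bound. ∎

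### A.3 Proof of Theorem 2.3

We use one lemma, proved in Section A.4. For precision vectors $\gamma^-\le\gamma^+$ of length $\ell$, write
$$
I^\pm=\tfrac12\sum_i\log(1+\gamma_i^\pm),\qquad V=\sum_i(1+\gamma_i^+)^{-1}.
$$

**Lemma A.1.** *Fix $\epsilon\in(0,1/8)$ and $\theta\in(0,\epsilon^2/4]$. Let $\ell$ be large and $b=\lfloor\theta\ell\rfloor$. Suppose that $\gamma^\pm\in[0,1/\epsilon]^\ell$ and $b\le I^-\le I^+\le I^-+b/8$. There is a finitely supported random pair $(K,C)\in\{0,1\}^b\times\mathbb R^\ell$ with the following properties.*

*(a) $C$ is centered, its covariance is $\preceq(1+\epsilon)I$, and $\mathbb E[\|C\|^2\mathbf 1\{\|C\|^2>2\ell\}]\le\epsilon\ell$.*

*(b) Let $Y^-=W_{\gamma^-}(C)$. There are lists $\mathcal L_\kappa(Y^-)$, indexed by $\kappa\in\{0,1\}^b$, of vectors of squared norm at most $2\ell$, such that*
$$
\mathbb P(\mathcal L_K=\{C\})\ge1-\epsilon/2,\qquad\mathbb P(\mathcal L_{K\oplus\Delta}\ne\emptyset)\le2^{-b/4}\quad\text{for all }\Delta\neq0.
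$$

*(c) Let $Y^+=W_{\gamma^+}(C)$. There is a set of "typical" pairs, defined by three quadratic inequalities, that contains $(C,Y^+)$ with probability at least $1-\epsilon/2$. There is a function $\psi$ with $\mathbb E\psi(Y^+)\le2^{-b/10}$ such that, for all $y$ and all $x\in\mathbb R^\ell$,*
$$
\mathbb P\big((C,Y^+)\text{ is typical},\ \|C-x\|^2\le V-2\epsilon\ell\ \big|\ Y^+=y\big)\le\psi(y).
$$

Fix $\epsilon\in(0,1/8)$, to be taken small in terms of $\eta$. Constants in $O(\epsilon)$ and $O(\sqrt\epsilon)$ are absolute.

**Step 1: smoothing.** We construct a centered vector $X^\circ$ with i.i.d. blocks and covariance $\preceq(1+\epsilon)I$. Each block is a finite mixture of possibly degenerate Gaussians. We then set
$$
X=\sqrt{1-2\epsilon}\,X^\circ+\sqrt\epsilon\,Z',\qquad Z'\sim\mathcal N(0,I_d).
$$
The blocks of $X$ follow a normalized Gaussian mixture. Moreover $\|X-X^\circ\|^2\le2\epsilon d$, both in mean and with probability tending to one.

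By (1), the $\mathbf Y_i$ are positive multiples of observations $W_{\gamma_i}(\langle v_i,X^\circ\rangle)$ with independent noises, where
$$
\gamma_i=\frac{(1-2\epsilon)a_i}{1-a_i+\epsilon a_i}\le\frac1\epsilon,\qquad\frac1{1+\gamma_i}\ge1-a_i.\tag{8}
$$
This uses the noisy-to-noiseless reduction of Cardoso et al. (2023) in the opposite direction.

The map $a_i\mapsto\gamma_i$ is continuous and strictly increasing. So the empirical law of the $\gamma_i$ has a limit $\mu'$ whose support contains two points $g>h$. Take $\zeta$ from Proposition 2.1. Let $w>0$ be the smaller of the $\mu'$-masses of the open $\zeta/2$-neighborhoods of $g$ and $h$.

**Step 2: the generator.** Choose $t$ with $2^{-t}\le\epsilon/64$. For large $m$, put $n=\lceil2^{-t}m\rceil\le\epsilon m/32$, and keep the first $m$ outputs of $G_{2^{t-1}n}\circ\dots\circ G_n$. Each output depends on fewer than $k=k_0^t+1$ inputs.

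Put $\alpha=\min(\alpha_02^{-t-1},\epsilon/20)$. Replacing the $t$ layers by uniform strings one at a time shows that circuits of size $2^{\alpha m}$ have advantage at most $2^{-\alpha m}$ against this map.

At most $\alpha m/4$ inputs occur in more than $\Lambda=\lceil4k/\alpha\rceil$ outputs. Fix these inputs to zero and call the resulting map $G$. This conditions the seed on an event of probability at least $2^{-\alpha m/4}$. Hence, for a uniform seed $S$, a uniform string $\mathsf U\in\{0,1\}^m$ and any randomized test $\mathcal T$ of size $2^{\alpha m}$,
$$
\mathbb P(\mathcal T(G(S))=1)\le2^{\alpha m/4}\big(\mathbb P(\mathcal T(\mathsf U)=1)+2^{-\alpha m}\big).\tag{9}
$$

**Step 3: the block.** Apply Proposition 2.2 with $L$ a constant so large that $\rho_1$ has covariance $\preceq(1+\epsilon)I$ and
$$
(k+2)\delta\le\alpha/8,\qquad \mathrm H(4\delta)\le\epsilon/16,\tag{10}
$$
where $\mathrm H$ is the binary entropy.

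We use finitely many types of auxiliary sources. For each $j\le\Lambda$, a *seed source* draws a uniform bit $\beta$ and then $j$ independent ports of law $P_\beta$. For each $\phi$ of at most $k$ variables, a *helper* has law $H_\phi$. Let $B$ be $p$ plus the sum of the dimensions of all these types, and put
$$
\theta=\min\Big\{\frac{\epsilon^2}4,\ \frac{\epsilon w}{2B},\ \frac w4\log\Big(1+\frac g2\Big)\Big\}.
$$

Partition $[0,1/\epsilon]$ into finitely many intervals $J$ of length at most $\min(\theta/16,\zeta/2)$, cutting at points that are not atoms of $\mu'$. For a large integer $D$, set
$$
\ell_J=\lfloor(1-\epsilon)D\mu'(J)\rfloor,\qquad\ell=\sum_J\ell_J,\qquad b=\lfloor\theta\ell\rfloor.
$$
Let $\gamma^-$ repeat the left endpoint of each $J$ exactly $\ell_J$ times. Define $\gamma^+$ in the same way from the right endpoints.

For large $D$ we have $\ell\ge(1-2\epsilon)D$, $b\ge20/\epsilon$ and $I^+-I^-\le\theta\ell/16\le b/8$. Also, at least $w\ell/2$ entries of $\gamma^-$ exceed $g/2$, so $I^-\ge b$. Fix such a $D$, large enough for Lemma A.1.

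A block of $X^\circ$ consists of the following independent parts:

- a word $C$ from Lemma A.1, together with one port for each of the $b$ bits of its key, the ports being independent given $(K,C)$;
- $b$ independent copies of each type of auxiliary source;
- zeros, which pad the dimension from $\ell+Bb$ to $D$.

Given the word and all wire bits, the vectors on the wires are independent and centered. The block is therefore centered, with covariance $\preceq(1+\epsilon)I$. Its law does not depend on $d$.

**Step 4: the basis.** There are $N=\lfloor d/D\rfloor$ blocks, and the remaining coordinates of $X^\circ$ are zero. Put $m=Nb$, so that $N\le\epsilon m/20$. Write $(K_j,C_j)$ for the pair in block $j$, and $K\in\{0,1\}^m$ for the concatenated keys.

Lay each word along singular vectors, using $\ell_J$ directions with $\gamma_i\in J$. Its precisions then lie between $\gamma^-$ and $\gamma^+$. The words use at most $(1-\epsilon)\mu'(J)d$ of the $\mu'(J)d+o(d)$ directions in $J$. Thus at least $\epsilon wd-o(d)\ge Bm\ge kpm$ unused directions have precision within $\zeta$ of $g$. The same holds for $h$.

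Each bit of $z=G(S)\oplus K$ is a function $\phi_i$ of at most $k$ bits. Give it its own helper. Represent each seed bit that is used by its own seed source, with one port for each use. The $N$ blocks contain $m$ sources of every type, which is enough.

For each gate, choose unused pairs $(v,v')$ of singular vectors with precisions within $\zeta$ of $g$ and $h$. Lay its ports along the vectors $(v+v')/\sqrt2$ and its helper along $(v-v')/\sqrt2$. Lay all unused sources and zeros along the remaining singular vectors.

The observation now has three parts. The first consists of the noisy words. The second consists of the $m$ gate observations. Given $S$, $K$, the words and their observations, these are independent, with the laws of Proposition 2.2. The third part is independent of the first two and of $S$, $K$ and the words.

**Step 5: proof of (4).** Decode the gates to obtain $\widehat z$. With probability tending to one, it differs from $z$ in at most $2\delta m$ places.

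Let $\mathcal K$ be the set of strings within Hamming distance $2\delta m$ of $\widehat z\oplus G(\omega)$ for some seed $\omega$. On the event just described, $K\in\mathcal K$. Every $K'\in\mathcal K$ then satisfies $K'\oplus K\in\mathcal D$, where $\mathcal D$ is the deterministic set of strings within distance $4\delta m$ of some $G(\omega)\oplus G(\omega')$. By (10),
$$
|\mathcal D|\le2^{2n+\mathrm H(4\delta)m}\le2^{\epsilon m/8}.
$$

Degrade each noisy word to precisions $\gamma^-$ and form its lists. Consider the event that, for some $\Delta\in\mathcal D$, at least $\epsilon N$ blocks have both $\Delta_j\ne0$ and a nonempty list at $K_j\oplus\Delta_j$. By Lemma A.1(b) and independence, its probability is at most
$$
2^{\epsilon m/8}\,2^N\,2^{-\epsilon m/4}\to0.
$$
Moreover, with probability tending to one, the list at $K_j$ equals $\{C_j\}$ in all but at most $\epsilon N$ blocks.

Choose $K'\in\mathcal K$ for which at most $\epsilon N$ lists are empty. Estimate $C_j$ by an element of the list at $K'_j$, or by zero if that list is empty or no such $K'$ exists. On the events above, $K$ is a valid choice, and any valid $K'$ differs from $K$ in at most $2\epsilon N$ blocks. So at most $3\epsilon N$ words are wrong.

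A wrong word costs at most $8\ell+2\|C_j\|^2\mathbf 1\{\|C_j\|^2>2\ell\}$. There are at most $2\epsilon d+D$ other coordinates, and we estimate them by zero. By Lemma A.1(a), the risk for $X^\circ$ is $O(\epsilon)d+o(d)$. By Step 1, so is the risk for $X$. This proves (4) for small $\epsilon$.

**Step 6: proof of (5).** Put $c=\alpha b/(2D)$ and fix an estimator of size $2^{cd}$. Let $\widehat C_j$ be the coordinates of its output along the directions of word $j$, clipped to the range of the codebook and rounded to a fixed fine grid. We may arrange that
$$
\Big(\sum_j\|\widehat C_j-C_j\|^2\Big)^{1/2}\le\|\widehat X-X^\circ\|+\epsilon\sqrt d.\tag{11}
$$
Generate the noisy words by drawing $Y_j^+=W_{\gamma^+}(C_j)$ and degrading. Call block $j$ a *hit* if $(C_j,Y_j^+)$ is typical and $\|\widehat C_j-C_j\|^2\le V-2\epsilon\ell$. Let $E$ be the event that there are at least $\epsilon N$ hits. We show that $\mathbb P(E)\to0$, uniformly over estimators.

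For gate $i$ and a bit $x$, let $\overline Q_{i,x}$ be the average of $Q^{\phi_i}_\beta$ over $\beta\in\phi_i^{-1}(x)$. This set is nonempty, because $\phi_i$ adds a key bit. Define a test $\mathcal T$ on strings $\mathsf u\in\{0,1\}^m$ as follows.

1. Draw the keys, the words, their observations and the third part of the observation from their true law.
2. Draw the observation of each gate $i$ independently from $\overline Q_{i,(\mathsf u\oplus K)_i}$.
3. Run the estimator, and accept if $E$ occurs.

The test has size $2^{cd}+\mathrm{poly}(d)\le2^{\alpha m}$ for large $d$.

*Uniform input.* If $\mathsf u$ is uniform, then $\mathsf u\oplus K$ is independent of the keys, the words and their observations. Condition on all the $Y_j^+$ and on the estimator's input and coins. The $C_j$ are then independent, each with its posterior law given $Y_j^+$. By Lemma A.1(c), a given set of $j$ blocks are all hits with probability at most $2^{-bj/10}$. Hence
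$$
\mathbb P(\mathcal T(\mathsf U)=1)\le2^N2^{-\epsilon m/10}\le2^{-\alpha m}.
$$
By (9), it follows that $\mathbb P(\mathcal T(G(S))=1)\le2^{1-3\alpha m/4}$.

*Comparison with the true observation.* On input $G(S)$, the test differs from the true experiment only in the gates. Given $(S,K)$, gate $i$ has law $\overline Q=\overline Q_{i,z_i}$ in place of its true law $Q$. We have $\mathrm{TV}(Q,\overline Q)\le\delta$. Since $Q$ is one of at most $2^k$ terms in the average, the density $f=\mathrm dQ/\mathrm d\overline Q$ is at most $2^k$.

For $1\le x\le2^k$ we have $x\log x\le(k+2)(x-1)$. With (10), this gives
$$
\mathbb E_Q\log^+f\le(k+2)\int(f-1)_+\,\mathrm d\overline Q\le\alpha/8.
$$
The $m$ variables $\log^+f$ are conditionally independent and lie in $[0,k]$. By Hoeffding's inequality, the product of the $m$ densities is at most $2^{\alpha m/4}$, except on an event of true probability $o(1)$. Therefore
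$$
\mathbb P(E)\le2^{\alpha m/4}\,\mathbb P(\mathcal T(G(S))=1)+o(1)\le2^{1-\alpha m/2}+o(1),
$$
and this bound does not depend on the estimator.

*Conclusion.* With probability tending to one, $E$ fails and at most $\epsilon N$ blocks are atypical. At least $(1-2\epsilon)N$ blocks then have error above $V-2\epsilon\ell$, so
$$
\sum_j\|\widehat C_j-C_j\|^2\ge N(V-4\epsilon\ell).
$$
The words cover all but at most $2\epsilon d+D$ directions, and $\gamma^+$ exceeds their true precisions by at most $\epsilon$. By (8), the right side is at least $(\mathsf r-O(\epsilon)-o(1))d$. By (11) and Step 1,
$$
\|\widehat X-X\|^2\ge\big(\mathsf r-O(\sqrt\epsilon)-o(1)\big)d
$$
with probability tending to one. Taking $\epsilon$ small proves (5). ∎

### A.4 Proof of Lemma A.1

Put $M=\lceil2^{I^--b/2}\rceil$. For each key $\kappa$, draw $M$ independent standard Gaussian vectors, and let $\mathcal C_\kappa$ consist of these vectors and their negatives. The union $\mathcal C$ has $2^{b+1}M$ elements. Let $K$ be uniform, and let $C$ be uniform on $\mathcal C_K$.

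We show that each property holds with probability tending to one over the codebook. Averaged over the codebook, $C$ is standard Gaussian. The quadratic statistics below then have variance $O_\epsilon(\ell)$, so they are within $o(\ell)$ of their means with probability tending to one. Markov's inequality transfers such statements to most codebooks.

**(a)** The law of $C$ is symmetric. Its covariance $\Sigma$ satisfies $\mathbb E\|\Sigma-I\|_F^2=\ell(\ell+1)/(2^bM)\to0$. The truncated second moment tends to zero on average over the codebook.

**(b)** Let $\imath$ be the information density of $W_{\gamma^-}$, and set
$$
\mathcal L_\kappa(y)=\{x\in\mathcal C_\kappa:\ \|x\|^2\le2\ell,\ \imath(x;y)\ge I^--b/8\}.
$$
The variable $\imath(C;Y^-)$ has mean $I^-$. The variable $\imath(-C;Y^-)$ has mean $I^--2\log(e)\sum_i\gamma_i^-\le I^--2b$. So, with probability tending to one, $C$ is listed and $-C$ is not.

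Every other codeword is independent of $Y^-$. By (6), the probability that such a codeword is listed under a given key is at most
$$
2M\,2^{-I^-+b/8}\le4\cdot2^{-3b/8}.
$$
This proves the first claim.

Now fix $\Delta\ne0$ and group the keys into pairs $\{\kappa,\kappa\oplus\Delta\}$. As a function of the codebook, $\mathbb P(\mathcal L_{K\oplus\Delta}\ne\emptyset)$ is an average of $2^{b-1}$ independent variables in $[0,1]$. Each has mean at most $4\cdot2^{-3b/8}$. By Hoeffding's inequality, the average exceeds this value by $2^{-b/3}$ with probability at most $\exp(-2^{b/3})$. A union bound over $\Delta$ proves the second claim.

**(c)** Now let $\imath$ and $\mathsf q$ refer to $W_{\gamma^+}$. Define the residual $\mathsf e(x,y)$ by
$$
\mathsf e_i=x_i-\frac{\sqrt{\gamma_i^+}}{1+\gamma_i^+}\,y_i.
$$
Under the posterior for a standard Gaussian input, $\mathsf e$ is a centered Gaussian vector whose covariance is $\preceq I$ and has trace $V$. Call $(x,y)$ typical if
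$$
\imath(x;y)\le I^++b/8,\qquad V-\epsilon\ell\le\|\mathsf e(x,y)\|^2\le2\ell.
$$
The pair $(C,Y^+)$ is typical with probability tending to one.

Let $\lambda_y$ be the measure that gives mass $2^{\imath(x;y)}/|\mathcal C|$ to each $x\in\mathcal C$ for which $(x,y)$ is typical. Put
$$
\Omega(y)=\lambda_y^{\otimes2}\big\{(x,x'):\langle\mathsf e(x,y),\mathsf e(x',y)\rangle\ge\epsilon\ell/2\big\}.
$$

Consider a ball $\mathcal B=\{x:\|x-x_0\|^2\le V-2\epsilon\ell\}$ with $\lambda_y(\mathcal B)>0$, and let $\mathsf e_0=\mathsf e(x_0,y)$. The residual $\mathsf e$ of any typical point of $\mathcal B$ satisfies
$$
2\langle\mathsf e,\mathsf e_0\rangle\ge\|\mathsf e_0\|^2+\epsilon\ell\ge2\|\mathsf e_0\|\sqrt{\epsilon\ell}.
$$
In particular $\mathsf e_0\ne0$. Under $\lambda_y$ conditioned on $\mathcal B$, the mean residual thus has squared norm at least $\epsilon\ell$.

The inner product of the residuals of two independent draws has mean at least $\epsilon\ell$, and it never exceeds $2\ell$. So it is at least $\epsilon\ell/2$ with probability at least $\epsilon/4$. Hence, for every $x_0$,
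$$
\lambda_y(\mathcal B)^2\le4\Omega(y)/\epsilon.
$$
Let $\mathsf p_{\mathcal C}$ be the density of $Y^+$ for the given codebook. The conditional probability in (c) equals $\lambda_y(\mathcal B)\,\mathsf q(y)/\mathsf p_{\mathcal C}(y)$. We may therefore take
$$
\psi=\frac{\mathsf q}{\mathsf p_{\mathcal C}}\sqrt{\frac{4\Omega}\epsilon},\qquad\text{which gives}\qquad\mathbb E\psi(Y^+)\le\Big(\frac4\epsilon\int\Omega\,\mathsf q\Big)^{1/2}.
$$

It remains to average $\Omega(y)$ over the codebook. Pairs with $x'=\pm x$ contribute at most
$$
2\cdot2^{I^++b/8}/|\mathcal C|\le2^{-b/4}.
$$
In every other pair the two codewords are independent, and the weights $2^\imath$ turn their laws into the Gaussian posterior. These pairs contribute at most $\mathbb P(\langle\mathsf e,\mathsf e'\rangle\ge\epsilon\ell/2)$, where $\mathsf e,\mathsf e'$ are independent centered Gaussians with covariance $\preceq I$.

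For $0\le t\le1/2$ we have $\mathbb E\exp(t\langle\mathsf e,\mathsf e'\rangle)\le(1-t^2)^{-\ell/2}\le\exp(t^2\ell)$. Taking $t=\epsilon/4$ bounds this probability by $\exp(-\epsilon^2\ell/16)\le2^{-b/4}$.

The average of $\mathbb E\psi(Y^+)$ over codebooks is therefore at most $\sqrt{8/\epsilon}\,2^{-b/8}$. Markov's inequality completes the proof. ∎

### A.5 Proof of Proposition 2.5

Let the limit be the point mass at $a$. If $a=1$, Tikhonov regularization has risk $o(d)$ by (2). Suppose that $a<1$ and put $\gamma=a/(1-a)$.

Let $M(\lambda)$ be the Bayes risk for the isotropic observation $W_\lambda(X)$. By independence of the blocks, $M(\lambda)=d\,\mathsf m(\lambda)+O(1)$, where $\mathsf m$ is continuous and depends only on $\nu$.

The vector $\sum_i\mathbf Y_iv_i$ is within mean squared distance $o(d)$ of $\sqrt{1-a}\,W_\gamma(X)$ when the same noise is used in both. Apply to each of its blocks a fixed Lipschitz, piecewise linear function that approximates the isotropic block denoiser in $L^2$. This gives an estimator of polynomial size with risk at most $d(\mathsf m(\gamma)+\eta/2)+o(d)$.

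We now bound the Bayes risk from below. Fix $\tau>0$. Let $\Pi$ be the projection on the span of the $v_i$ with $a_i/(1-a_i)>\gamma+\tau$, which has rank $o(d)$. Let $M_\Pi(\lambda)$ be the Bayes risk given $W_\lambda(X)$ and $\Pi X$. The Bayes risk given $Y$ is at least $M_\Pi(\gamma+\tau)$.

The derivative in $\lambda$ of $I(X;W_\lambda(X))$, measured in nats, is half the Bayes risk (Guo et al., 2005). Applying this identity with and without conditioning on $\Pi X$ gives
$$
\frac12\int_{\gamma+\tau}^{\gamma+2\tau}\big(M(\lambda)-M_\Pi(\lambda)\big)\,\mathrm d\lambda\le I\big(\Pi X;W_{\gamma+2\tau}(X)\big).
$$
The covariance of $\Pi X$ is at most the identity. Given $W_{\gamma+2\tau}(X)$ and the mixture components, $X$ is Gaussian with covariance bounded below by a constant multiple of the identity. Comparing entropies shows that the right side is $O(\operatorname{rank}\Pi)=o(d)$.

Both risks decrease in $\lambda$, so $M_\Pi(\gamma+\tau)\ge M(\gamma+2\tau)-o(d)$. Taking $\tau$ small completes the proof. ∎

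### A.6 Proof of Theorem 2.6

By Applebaum et al. (2006), (A3) implies that there is a one-way function $f:\{0,1\}^n\to\{0,1\}^{m}$, with $m=\mathrm{poly}(n)$, each of whose outputs depends on at most four inputs. Take $n$ to be a small power of $d$, so that $m\le d^{c_0/2}$.

**The prior.** Put $h_0=(1+\tau)^{-2}$. Apply Proposition 2.1 with $g=1$ to each $h\in[0,h_0]$. Finitely many of the intervals $(h-\zeta(h),h+\zeta(h))$ cover $[0,h_0]$. Let $\zeta$ be the smallest of their radii.

The $q$ largest precisions $s_i^2/\sigma^2$ lie in a range of polynomial ratio. Hence $\Omega(q/\log d)$ of them lie in $[(1-\zeta)\lambda,\lambda]$, where $\lambda$ is one of these precisions. Set $X=X^\circ/\sqrt\lambda$, which divides all precisions by $\lambda$. The $q$ smallest precisions now lie in $[0,h_0]$, and $\Omega(q)$ of them lie in one interval of the cover.

Apply Proposition 2.2 with $k=4$ and $L$ a large multiple of $\log d$, so that $m\delta\to0$. For each input bit of $f$, create a source that draws a uniform bit and one port for each use of that bit. For each nonconstant output, create a helper. Lay them out as in Step 4 of Section A.3, and set all other coordinates to zero. This requires $O(m\log^2d)$ directions of each kind, which are available.

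**The scores.** After isotropic Gaussian smoothing, the density factorizes over the sources. Condition a source on its input bit, or a helper on $(\pi,T)$. These take a bounded number of values, and the conditional density factorizes over the selections.

For one selection, the density is an average over share vectors of prescribed parity. Each term is a product of $L$ factors, and the $l$-th factor depends only on the $l$-th share. A recursion over $l$ that tracks the parity computes this average.

Each factor is a product of two smoothed densities of $\rho_0$ or $\rho_1$, and these have $2^{O(L)}=\mathrm{poly}(d)$ Gaussian terms. Differentiating this computation gives the exact score with polynomially many operations.

**The reduction.** Let $S$ be the uniform input of $f$. Given only $f(S)$, draw each gate observation from $\overline Q_{i,f(S)_i}$, defined as in Step 6 of Section A.3, and fill the other directions with noise. The joint law of $S$ and this observation is within $m\delta$ of the true one.

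Run the estimator and multiply its output by $\sqrt\lambda$. Read a wire bit as 1 if the corresponding vector is within distance $3/2$ of the support of $\rho_1$, and as 0 otherwise. The wire bits give the shares, and hence a candidate input of $f$. Unused input bits are set arbitrarily.

We analyze this procedure under the true law. Extend the posterior draw $X'$ by its wire bits and its input $S'$, drawn from their conditional law. Then $(S',X',Y)$ has the same law as $(S,X,Y)$. The gate decoders applied to $Y$ return both $f(S)$ and $f(S')$, except with probability at most $2m\delta$. So $f(S')=f(S)$ with probability tending to one.

A standard Gaussian vector in $\mathbb R^L$ lies within distance 3 of the support of $\rho_1$ with probability at most $2^{O(L)}$ times the volume of a ball of radius 3. This is $2^{-\Omega(L\log L)}$. With probability tending to one, none of the Gaussian wire vectors of $\sqrt\lambda\,X'$ is that close.

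Suppose in addition that $\|\widehat X-X'\|\le\sigma/s_1$. Then $\sqrt\lambda\,\|\widehat X-X'\|\le1$, so every wire bit is read correctly and the procedure returns a preimage of $f(S)$.

We have built a circuit of polynomial size that inverts $f$ with probability at least $\mathbb P(\|\widehat X-X'\|\le\sigma/s_1)-o(1)$. Since $f$ is one-way, this probability tends to zero. ∎
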